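# Randomized Semi-passive Control: Persistent Periodic Work against Damped Loads with Almost Surely Bounded Energy in Conservative Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**—A passive robot can deliver only finite work, so it cannot sustain a task against friction. A semi-passive robot can, but a frictionless environment may then accumulate its work without limit. This paper shows that, for periodic tasks, one controller can avoid both failures. A supervisor adds a random dither of arbitrarily small total impulse and chooses between a task controller and a passive controller. It uses the robot's model and exact state, but no force sensor and no model of the environment. Consider any finite-dimensional conservative environment whose phase volume grows polynomially with energy. For almost every initial state, the supervisor almost surely settles on the passive controller, and the total energy is bounded. With a damped load, however weak the damping, it almost surely settles on the task controller and recovers the nominal motion. This second result assumes that both controllers have exponentially stable steady states, that the load is controllable and observable along them, and that the state remains in a compact part of their common basin. The two behaviors can be separated at any prescribed damping rate, and this threshold is sharp. For a given load and small sensor errors, a randomized supervisor keeps the energy guarantee and sustains the task with probability arbitrarily close to one. No deterministic supervisor with small probing signals can do so if the task consumes power and the robot does not rely on the load for its stability.

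**Index Terms**—Coupled stability, energy tank, Liouville's formula, mutual information, semi-passive control.

## I. Introduction

Passivity is the standard guarantee for a robot in contact with an unknown environment. It bounds the energy of the coupled system for every passive environment. It also bounds the total work of the robot, so any task that consumes power must eventually be abandoned. One would like a controller that works indefinitely when its work is dissipated and stops when its work is being stored.

Passive velocity field control [1] and energy tanks [2] keep the guarantee and accept the finite supply of work. Complementary stability [3] relaxes passivity by using prior knowledge of the environment. Ultimate passivity [4] switches between nominal and conservative modes. The semi-passive velocity field control (SPVFC) of Dang, Honji, and Wada [5], which is the starting point of this paper, injects energy whenever the robot's own energy is low. Its analysis treats the external torque as a bounded disturbance, and therefore places no limit on the energy that builds up inside the environment.

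Converse passivity theorems suggest that this gap cannot be closed. Colgate and Hogan [6] showed that a linear robot must be passive to be stable with every passive environment. Stramigioli [7] showed that a passive system can extract any prescribed amount of energy from a non-passive nonlinear robot. Khong and van der Schaft [8] proved input–output versions. The underlying difficulty is that the energy balance at the contact does not distinguish dissipation from storage.

A frictionless mechanism, however, also conserves phase volume. This paper uses that second conservation law. The robot applies a small random dither and tries to infer each past dither value from its later motion. Liouville's formula limits how well this can be done in any conservative environment, and damping allows the limit to be exceeded. The contributions are as follows.

1. One supervisor keeps the energy bounded with all conservative environments of polynomial volume growth, almost surely and for almost every initial state (Theorem 2).
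2. The same supervisor almost surely recovers the nominal periodic task with damped loads, under stability, controllability, and observability conditions (Theorem 3). The damping may be hidden behind masses and springs. The threshold between the two results is sharp (Proposition 1).
3. For a given load and small sensor errors, randomization achieves both goals, the second with probability close to one (Theorem 4). Small deterministic probing cannot achieve both for a power-consuming task if the robot is stable without help from the load (Theorem 5).

Several ingredients have precedents. Lemma 2 uses the backward change of variables behind the fluctuation relations of statistical physics [9], [10]. The link between volume contraction and entropy in Lemma 3 is classical [11], and dissipation has been estimated from the time asymmetry of observed trajectories [12]. Random inputs were used against replay attacks in [13], although here the environment can observe the dither through the contact. Tests that make finitely many errors almost surely are studied in [14]. To my knowledge, no earlier controller combines guarantees 1 and 2.

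Section II formulates the problem. Section III presents the supervisor and the proofs. Section IV verifies the assumptions for two classes of loads, and Sections V and VI give limitations and conclusions.

***Notations:*** $\|\cdot\|$ is the Euclidean norm and $\operatorname{vol}$ is Lebesgue measure. "Almost every" refers to initial states and "almost surely" to the dither. The letter $c$ denotes constants that may change from line to line. We fix a smooth function $\beta\ge0$ with $|\beta'|\le1$ and $\beta(s)=|s|$ for $|s|\ge1$.

## II. Preliminaries

### A. Problem Formulation

Consider the mechanical system

$$
M(q)\ddot q+C(q,\dot q)\dot q=\tau+\tau_{ext},\qquad q\in\mathbb R^n, \tag{1}
$$

where $M$ is smooth and positive definite and $C$ is the usual Coriolis matrix. Let $p=M\dot q$ and $\mathcal T=\frac12p^\top M^{-1}p$. Let $\xi$ be the controller state, if there is one, and put $x=(q,p,\xi)$. The controller has a passive mode $i=0$ and a task mode $i=1$:

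$$
\dot q=M^{-1}p,\qquad \dot p=-\partial_q\mathcal T+\tau_i(t,x)+\tau_{ext}+u_p,\qquad \dot\xi=g_i(t,x)+u_\xi. \tag{2}
$$

The functions $\tau_i$ and $g_i$ are $C^1$ and periodic in $t$, and the period is taken as the unit of time. A supervisor selects the mode and the dither $u=(u_p,u_\xi)$.

**Assumption 1.** There are a $C^1$ function $S=\mathcal T+R(q,\xi)\ge0$ and a constant $c_0$ such that

$$
\|\dot q\|+\|p\|+\|\xi\|+\|\partial_\xi S\|\le c_0\sqrt{1+S}
$$

and, in mode $i$ with $u=0$,

$$
\dot S\le\dot q^\top\tau_{ext}+i\,c_0\sqrt{1+S}. \tag{3}
$$

Thus mode 0 is passive, while mode 1 may generate power.

The environment is an unknown $C^1$ system

$$
\dot z=a(q,\dot q,z),\qquad \tau_{ext}=-F(q,\dot q,z),\qquad z\in\mathbb R^r, \tag{4}
$$

of unknown dimension $r\ge0$. Write $X=(x,z)$. The coupled vector field has divergence $\sigma_i-\Lambda$, where

$$
\sigma_i=\operatorname{tr}\partial_p\tau_i+\operatorname{tr}\partial_\xi g_i,\qquad 
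\Lambda=\operatorname{tr}\big(M^{-1}\partial_{\dot q}F\big)-\operatorname{tr}\partial_za. \tag{5}
$$

The supervisor knows $\sigma_i$. We call the unknown function $\Lambda$ the *damping rate* of the environment.

**Definition 1.** The environment is *admissible* if there is a $C^2$ function $H(q,z)\ge0$ such that $\dot H\le\dot q^\top F$ and the sets

$$
\{(q,z):\|q\|\le E,\ H(q,z)\le E\}
$$

are compact, with volume bounded by a polynomial in $E$. It is *conservative* if, in addition, $z$ obeys Hamilton's equations for $H$ and $F=\partial_qH$.

Conservative environments have $\Lambda=0$. They include the elastically coupled frictionless mechanisms

$$
H=\tfrac12\pi^\top M_e(y)^{-1}\pi+U(q,y),\qquad z=(y,\pi),
$$

in which $M_e$ is bounded and $\|y\|$ is bounded by a polynomial in $\|q\|$ and $U\ge0$.

**Definition 2.** The environment is a *regular load in mode $i$* if the following conditions hold.

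- **(R1)** For $u=0$, the coupled system has an exponentially stable solution $X_i^*$ of period one, possibly constant.
- **(R2)** The linearization of (4) along $X_i^*$ is controllable and observable on $[0,m_0]$ for some integer $m_0$. That is, every $\delta z(m_0)$ is reached from $\delta z(0)=0$ by a smooth $\delta q$ with compact support in $(0,m_0)$, and $\delta q\equiv0$, $\delta F\equiv0$ imply $\delta z\equiv0$.

We write $\bar\sigma_i$ and $\bar\Lambda_i$ for the means of $\sigma_i$ and $\Lambda$ along $X_i^*$, and $\mathcal B_i$ for its basin of attraction at integer times.

Condition (R2) is empty for static friction laws. In general, it ensures that the damping can be observed at the contact.

Fix a threshold $\lambda\ge0$. The objective is bounded energy whenever $\Lambda\le\lambda$, and nominal operation whenever $\bar\Lambda_0,\bar\Lambda_1>\lambda$. The principal case is $\lambda=0$.

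### B. Fundamental Theories

For a fixed dither and mode schedule, the flow of the coupled system is injective. Liouville's formula gives

$$
\det\frac{\partial X(N)}{\partial X(0)}=\exp\int_0^N\big(\sigma_{i(t)}-\Lambda\big)\,dt. \tag{6}
$$

We also use the Donsker–Varadhan formula, stated for mutual information.

**Theorem 1** ([15, Lemma 1.4.3])**.** Let $w$ and $Y$ be random elements of compact metric spaces. Let $w'$ have the law of $w$ and be independent of $Y$. Then

$$
I(w;Y)=\sup_{\varphi\ \mathrm{continuous}}\Big\{\mathbb E\varphi(w,Y)-\ln\mathbb Ee^{\varphi(w',Y)}\Big\}. \tag{7}
$$

## III. Main Results

### A. Randomized Supervisor

*Dither.* Let $\nu$ be the product of uniform distributions on the compact metrizable space $\mathcal W=[-1,1]^{\mathbb N}$. Let $w_0,w_1,\dots$ be independent with law $\nu$, and independent of the initial state. Choose continuous functions $\phi_1,\phi_2,\dots$ on $[0,1]$, with values in the space of $u$, such that their span is uniformly dense and $\sum_l\max\|\phi_l\|\le1$. For any $\varepsilon\in(0,1]$, set

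$$
u(k+s)=\varepsilon_k\sum_lw_{k,l}\,\phi_l(s),\qquad 0\le s<1,\qquad \varepsilon_k=\frac{\varepsilon}{(k+1)^2}. \tag{8}
$$

Then $\|u\|\le\varepsilon$ and $\int_0^\infty\|u\|\,dt\le2\varepsilon$.

*Records.* For an integer window $m\ge1$, the record $Y_k$ consists of $w_{k+1},\dots,w_{k+m+1}$ and the differences

$$
\frac{x(t+1)-x(t)}{\varepsilon_k},\qquad t\in k+1+\big\{0,\tfrac1m,\tfrac2m,\dots,m\big\}. \tag{9}
$$

The record uses only data from $[k+1,k+m+2]$, after $w_k$ has acted.

*Scores.* For each $m$, fix a countable, uniformly dense family of compactly supported continuous functions $\varphi(w,Y)$. Each defines a *score*

$$
\psi(w,Y)=\varphi(w,Y)-\ln\int e^{\varphi(w',Y)}\,\nu(dw').
$$

A score is bounded and uniformly continuous, and

$$
\int e^{\psi(w,Y)}\,\nu(dw)=1\quad\text{for every }Y. \tag{10}
$$

Thus $e^\psi$ is a candidate density for the past dither, given the later record.

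*Evidence.* A *test* is a pair $(\psi_0,\psi_1)$ of scores with the same window. There are countably many tests, and we fix an enumeration. The evidence of a test at time $N$ is

$$
L_N=\int_0^N\sigma_{i(t)}(t,x(t))\,dt+\sum_{k=0}^{N-m-2}\psi_{i(k)}(w_k,Y_k). \tag{11}
$$

*Switching law.* Fix $b\ge0$ and use mode 0 on $[0,1)$. At each *decision time* $N=1,2,4,8,\dots$, select mode 1 for $[N,2N)$ if one of the first $N$ tests satisfies

$$
L_N\ge\lambda N+\sqrt N+b. \tag{12}
$$

Otherwise select mode 0.

**Remark 1.** In a stable, fully excited steady state, the information that the state holds about the latest dither equals the volume contraction per period. The robot's own damping accounts for $-\sigma_i$ of this contraction, and (11) subtracts it. A persistent surplus must come from damping in the environment.

### B. Energy Boundedness Analysis

**Lemma 1.** Let Assumption 1 hold and let the environment be admissible. For every mode schedule and every dither with $\|u\|\le1$, solutions exist for all $t\ge0$, and $\mathcal E=1+S+H$ satisfies

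$$
\sqrt{\mathcal E(t)}\le\sqrt{\mathcal E(0)}+\frac{c_0}2\int_0^t\big(i(s)+\|u(s)\|\big)\,ds. \tag{13}
$$

All states reachable at time $N$ from a compact set $\Omega$ lie in a compact set $\Omega_N$ whose volume is bounded by a polynomial in $N$.

*Proof:* The dither adds at most $c_0\sqrt{1+S}\,\|u\|$ to (3). Adding $\dot H\le-\dot q^\top\tau_{ext}$ gives $\dot{\mathcal E}\le c_0\sqrt{\mathcal E}\,(i+\|u\|)$, which yields (13). Hence, up to time $N\ge1$,

$$
\|\dot q\|+\|p\|+\|\xi\|\le cN,\qquad \|q\|+H\le cN^2.
$$

Definition 1 now gives global existence and the volume bound. ∎

**Lemma 2.** Under the assumptions of Lemma 1, fix a test and a deterministic mode schedule on $[0,N]$. For any deterministic amplitudes $\varepsilon_k\in(0,1]$,

$$
\int_\Omega\mathbb E\exp\Big(L_N-\int_0^N\Lambda\,dt\Big)\,dX(0)\le\operatorname{vol}\Omega_N. \tag{14}
$$

*Proof:* By (6) and (11), the exponential in (14) equals

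$$
\det\frac{\partial X(N)}{\partial X(0)}\ \prod_{k=0}^{N-m-2}e^{\psi_{i(k)}(w_k,Y_k)}.
$$

For each dither realization, change variables from $X(0)$ to $X(N)$. The record $Y_k$ is then obtained by solving the equations backward from time $N$ to time $k+1$. It is therefore a function of $X(N),w_{k+1},\dots,w_{N-1}$ alone. Where this backward solution does not exist, assign $Y_k$ a fixed value. This preserves the stated dependence.

Enlarging the domain to $\Omega_N$ and using Tonelli's theorem, we bound the left side of (14) by

$$
\int_{\Omega_N}\int\prod_{k=0}^{N-m-2}e^{\psi_{i(k)}(w_k,Y_k)}\,\nu(dw_0)\cdots\nu(dw_{N-1})\,dX(N).
$$

The variable $w_0$ occurs only as the first argument of the first factor, which integrates to one by (10). The same is then true of $w_1$ and the second factor, and so on. The inner integral equals one. ∎

**Theorem 2** (Energy boundedness)**.** Let Assumption 1 hold, apply the supervisor (8)–(12), and let the environment be admissible. For almost every initial state, the following statements hold almost surely.

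(a) There are only finitely many decision times $N$ at which mode 1 is selected although $\int_0^N\Lambda\,dt\le\lambda N$.

(b) If $\Lambda\le\lambda$ everywhere, and in particular if the environment is conservative, then mode 0 is used from some time onward. The total energy $S+H$ is bounded, and the work done on the environment is bounded above.

Moreover, suppose that $\Lambda\le\lambda$ and that the initial state has a bounded density with compact support. Then, for every decision time $N$,

$$
\mathbb P(\text{mode 1 is used at some time }t\ge N)\le c\,e^{-b-\sqrt N/2}, \tag{15}
$$

where $c$ does not depend on $N$ or $b$.

*Proof:* Let $\mathcal A_N$ be the event described in (a), with $N=2^j$. The supervisor has made $j$ binary decisions before time $N$. Its trajectory on $[0,N]$ therefore agrees with the trajectory under one of $N$ deterministic schedules.

On $\mathcal A_N$, one of these schedules and one of the first $N$ tests satisfy

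$$
L_N-\int_0^N\Lambda\,dt\ge\sqrt N+b.
$$

Markov's inequality and Lemma 2 give

$$
\int_\Omega\mathbb P(\mathcal A_N)\,dX(0)\le N^2e^{-\sqrt N-b}\operatorname{vol}\Omega_N. \tag{16}
$$

The right side is summable by Lemma 1. Statement (a) follows from the Borel–Cantelli lemma, Fubini's theorem, and an exhaustion of the state space by compact sets $\Omega$.

If $\Lambda\le\lambda$, then $\mathcal A_N$ is exactly the event that mode 1 is selected at time $N$. The total time in mode 1 is thus finite. Since the dither is integrable, (13) bounds $\mathcal E$. Integrating (3) with the dither term bounds the work by

$$
S(0)+c_0\sup_t\sqrt{\mathcal E(t)}\int_0^\infty(i+\|u\|)\,dt.
$$

Finally, summing (16) over the decision times from $N$ onward gives (15). ∎

**Remark 2.** The proof uses no stability or linearity of the coupled system. The environment may be chaotic, and it may be designed with full knowledge of the switching law.

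### C. Task Performance Analysis

It remains to show that damped loads pass the test. Fix a mode in which the load is regular, and omit the index $i$. For the analysis only, extend $(w_k)$ independently to negative $k$.

Let $\zeta(t)$ be the bounded solution on $\mathbb R$ of the coupled system linearized along $X^*$, driven by (8) with all amplitudes equal to one. With $\Phi$ denoting the transition matrix and $A=\Phi(1,0)$,

$$
\zeta(k+1)=A\zeta(k)+\sum_lw_{k,l}B_l,\qquad \ln\det A=\bar\sigma-\bar\Lambda. \tag{17}
$$

Here $B_l$ is the response to $\phi_l$ over one period. By (R1), $A$ has spectral radius below one, so $\zeta$ is bounded uniformly over all realizations.

Let $\Pi$ be the projection from $X$ to $x$. Define $\bar Y_k$ like $Y_k$, with the differences (9) replaced by $\Pi(\zeta(t+1)-\zeta(t))$. The sequence $(w_k,\bar Y_k)$ takes values in a compact set. It is stationary and ergodic, because it is a fixed function of the shifts of an independent, identically distributed sequence.

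**Lemma 3.** Let $\eta>0$. For every sufficiently large window $m$, there is a score $\psi$ such that

$$
\bar\sigma+\mathbb E\psi(w_0,\bar Y_0)>\bar\Lambda-\eta. \tag{18}
$$

*Proof:* *Step 1: controllability and observability.* The input $u$ can impose any smooth paths $\delta q$ and $\delta\xi$. Choose paths from zero to a prescribed $\delta x(m_0)$. By (R2), adding a compactly supported $\delta q$ then produces any prescribed $\delta z(m_0)$. Hence the coupled linearization is controllable.

If $u=0$ and $\delta x\equiv0$ on $[0,m_0]$, then (2) gives $\delta F\equiv0$, and (R2) gives $\delta z\equiv0$. Hence the linearization is observable from $\delta x$.

*Step 2: information in the state.* By controllability and the density of the span of the $\phi_l$, the vectors $A^jB_l$ span the state space. Select a basis from them. In

$$
\zeta(0)=\sum_{j\ge0}\sum_lw_{-1-j,l}\,A^jB_l,
$$

the terms belonging to this basis sum to a uniform random point of a parallelepiped, independent of the remaining terms. Thus $\zeta(0)$ has a bounded density with compact support, and its differential entropy $h(\zeta(0))$ is finite.

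Given $w_0$, the vector $\zeta(1)$ is a translate of $A\zeta(0)$, and $\zeta(0)$ is independent of $w_0$. Stationarity therefore gives

$$
I(w_0;\zeta(1))=h(\zeta(1))-h(A\zeta(0))=-\ln\det A=\bar\Lambda-\bar\sigma. \tag{19}
$$

*Step 3: information in the record.* For $0\le s\le m$, periodicity gives

$$
\Pi\big(\zeta(2+s)-\zeta(1+s)\big)=\Pi\Phi(s,0)(A-I)\zeta(1)+f_s(w_1,\dots,w_{m+1})
$$

for a continuous function $f_s$. By observability and continuity, the matrices $\Pi\Phi(s,0)$ with $s\in\{0,\frac1m,\dots,m\}$ have no common nonzero null vector once $m$ is large. Since $A-I$ is invertible, $\zeta(1)$ is a function of $\bar Y_0$. Consequently,

$$
I(w_0;\bar Y_0)\ge\bar\Lambda-\bar\sigma.
$$

*Step 4: choice of score.* By Theorem 1 and uniform approximation, some $\varphi$ in the fixed countable family satisfies

$$
\mathbb E\varphi(w_0,\bar Y_0)-\ln\mathbb E\int e^{\varphi(w',\bar Y_0)}\,\nu(dw')>\bar\Lambda-\bar\sigma-\eta.
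$$

By Jensen's inequality, the mean of the associated score is at least the left side. ∎

**Lemma 4.** Fix a compact subset $\mathcal D$ of the basin of $X^*$, a window $m$, and $\eta>0$. There are $\varepsilon_*\in(0,1)$ and $c_1$ with the following property. Suppose that $X(N)\in\mathcal D$ at an integer time $N$, and that

$$
\varepsilon_k\le\varepsilon_*,\qquad 1\le\varepsilon_k/\varepsilon_{k+1}\le1+\varepsilon_*\qquad(k\ge N).
$$

While the mode is held, the solution stays in a fixed compact set. If $k\ge N+c_1\ln(1/\varepsilon_N)$ and the mode is held on $[N,k+m+2)$, then every dither realization satisfies

$$
\max_{[k,k+1]}\|X-X^*\|\le c_1\varepsilon_k,\qquad \|Y_k-\bar Y_k\|\le\eta. \tag{20}
$$

The last norm compares the state differences, since the dither entries of the two records agree.

*Proof:* Use a norm in which $\|A\|=\rho<1$, and put $e_k=X(k)-X^*(k)$. Fix a small $\kappa\in(0,1-\rho)$. Since the vector field is $C^1$, there is $r_0>0$ with the following property. If $\|e_k\|,\varepsilon_k\le r_0$, then on $[k,k+1]$ the error $X-X^*$ differs from the linearized solution with the same initial value and input by at most $\kappa(\|e_k\|+\varepsilon_k)$.

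For small $\varepsilon_*$, the ball $\|e_k\|\le r_0$ is therefore invariant. By compactness and continuous dependence, it is entered from $\mathcal D$ within a bounded number of periods, along trajectories in a fixed compact set.

From then on, $\Delta_k=e_k/\varepsilon_k-\zeta(k)$ satisfies

$$
\|\Delta_{k+1}\|\le\rho\|\Delta_k\|+c(\kappa+\varepsilon_*)(1+\|\Delta_k\|),
$$

where $c$ depends only on the linearized system. Initially $\Delta_k=O(1/\varepsilon_N)$. If $\kappa+\varepsilon_*$ is small, $\Delta_k$ falls to $O(\kappa+\varepsilon_*)$ within $O(\ln(1/\varepsilon_N))$ periods and stays there. The estimate within each period then gives

$$
\frac{X(t)-X^*(t)}{\varepsilon_k}-\zeta(t)=O(\kappa+\varepsilon_*),\qquad t\in[k,k+m+2].
$$

The implied constant depends only on $m$ and the linearized system. Since the periodic part $X^*$ cancels in (9), this proves (20). ∎

**Theorem 3** (Recovery of the task)**.** Apply the same supervisor (8)–(12). Let the load be regular in both modes, with $\bar\Lambda_0,\bar\Lambda_1>\lambda$. For every initial state, the following holds almost surely. If the solution exists for all time and its values at the decision times stay in a compact subset of $\mathcal B_0\cap\mathcal B_1$, then mode 1 is used from some time onward and

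$$
\|X(t)-X_1^*(t)\|=O(t^{-2}). \tag{21}
$$

In particular, the robot then delivers infinite work if the mean power along $X_1^*$ is positive.

*Proof:* Choose $\eta>0$ with $\bar\Lambda_i>\lambda+3\eta$ for both modes. Lemma 3 gives a test $(\psi_0,\psi_1)$ for which (18) holds in each mode.

The linear records $\bar Y_k^i$ of both modes are defined for all $k$, regardless of the switching. By Birkhoff's ergodic theorem, almost surely,

$$
\frac1N\sum_{k=N}^{2N-1}\psi_i(w_k,\bar Y_k^i)\longrightarrow\mathbb E\psi_i(w_0,\bar Y_0^i),\qquad i=0,1. \tag{22}
$$

Fix a realization that satisfies (22) and the compactness hypothesis. Let $N$ be a large decision time, and let $i$ be the mode on $[N,2N)$. The amplitudes (8) satisfy the conditions of Lemma 4. By that lemma and uniform continuity, all but $O(\ln N)$ of the periods in $[N,2N)$ satisfy

$$
\int_k^{k+1}\sigma_i\,dt+\psi_i(w_k,Y_k)\ge\bar\sigma_i+\psi_i(w_k,\bar Y_k^i)-\eta. \tag{23}
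$$

The contributions of the remaining periods are uniformly bounded. By (18) and (22), the interval contributes at least $(\lambda+\eta)N$ when $N$ is large, whichever mode is used.

Summing over the intervals gives $L_N\ge(\lambda+\eta)N-O(1)$ at the decision times. The chosen test eventually belongs to the first $N$ tests, so (12) holds at every sufficiently late decision time. Mode 1 is then held permanently, and (20) gives (21). ∎

**Remark 3.** The supervisor can be started only after an ordinary energy tank runs out. Run mode 1 without dither until the first integer time by which the injected energy $\int(\dot q^\top\tau_1+\dot R)\,dt$ has exceeded a given budget. If this never happens, the task is never interrupted and the energy is bounded. Otherwise, Theorems 2 and 3 apply from that time, apart from the explicit bound (15), because preimages of null sets under the flow are null. Thus tasks that a tank can sustain, such as tracking in free space, are not lost.

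The next result shows that no controller can improve the threshold.

**Proposition 1** (Sharpness)**.** Consider any causal controller, possibly randomized, that measures the robot's state and the contact force. Suppose that it does unbounded positive work on an admissible environment with $\Lambda\le\lambda$, with positive probability and from a set of initial states of positive measure. Then it fails the energy bound of Theorem 2(b) for another admissible environment with $\Lambda\le\lambda$.

*Proof:* Add to the environment a state $y$ with $\dot y=\dot q^\top F-\dot H\ge0$, and use the storage function $H+\beta(y)$. The new environment is admissible because $|\beta'|\le1$. Its contact force is unchanged. Its damping rate is also unchanged, because $\dot y$ does not depend on $y$. For $y(0)>1$, the increase of its stored energy equals the work done on it. ∎

For example, the friction $F=(\lambda/n)M\dot q$ has $\Lambda=\lambda$. No controller with the guarantee of Theorem 2(b) can do unbounded work against it in the above sense. For $\lambda>0$, the strict inequality in Theorem 3 is therefore necessary.

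### D. Sensor Errors and the Necessity of Randomization

A vanishing dither requires increasingly accurate measurements. Suppose now that the supervisor receives only readings $\hat x$ with $\|\hat x(t)-x(t)\|\le\delta$. The errors are otherwise arbitrary and may depend on the dither. The inner control laws in (2) are unchanged.

**Theorem 4.** Let Assumption 1 hold. Fix a load that is regular in mode 1 with $\bar\Lambda_1>\lambda$, and a compact set $\mathcal D\subset\mathcal B_1$. For every sufficiently small $\varepsilon>0$ and every $\alpha>0$, there are $\delta>0$ and a randomized supervisor with $\|u\|\le\varepsilon$ that has the following properties for all sensor errors of size at most $\delta$.

(a) With every admissible environment satisfying $\Lambda\le\lambda$, and for almost every initial state, the total energy is almost surely bounded.

(b) With the given load and $X(0)\in\mathcal D$, mode 1 is used for all time with probability at least $1-\alpha$.

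*Proof:* Choose $\eta>0$ with $\bar\Lambda_1>\lambda+3\eta$, and take a score $\psi$ from Lemma 3. Run mode 1 with the constant amplitude $\varepsilon_k=\varepsilon$. Define $\hat L_N$ by replacing the integrand and each summand in (11) by its minimum over the states compatible with the readings. Then $\hat L_N\le L_N$. At the first integer time at which

$$
\hat L_N<(\lambda+\eta)N-b,
$$

switch permanently to mode 0 and stop the dither.

For (a), let $\mathcal A_N$ be the event that $L_N\ge(\lambda+\eta)N-b$ under uninterrupted operation in mode 1. This event does not depend on the sensor errors, and it must occur if the supervisor continues past time $N$. Lemma 2 gives

$$
\int_\Omega\mathbb P(\mathcal A_N)\,dX(0)\le e^{b-\eta N}\operatorname{vol}\Omega_N.
$$

These bounds are summable. Hence the switch occurs almost surely for almost every initial state, and (13) bounds the energy.

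For (b), take $\varepsilon$ small and then $\delta/\varepsilon$ small. Lemma 4 and uniform continuity give

$$
\hat L_N\ge\sum_{k=0}^{N-1}\big(\bar\sigma_1+\psi(w_k,\bar Y_k)-\eta\big)-c
$$

up to the switch, where $c$ is independent of the realization, the errors, and $X(0)\in\mathcal D$. The summands have mean greater than $\lambda+\eta$. By the ergodic theorem, the right side minus $(\lambda+\eta)N$ has an almost surely finite infimum over $N$. For large $b$, this infimum exceeds $-b$ with probability at least $1-\alpha$. ∎

A *deterministic supervisor* is any causal map from the readings to a mode and a measurable signal $u$. It may be discontinuous and have unlimited memory.

**Theorem 5.** Let a load satisfy (R1) in mode 1, and let $x^*$ and $F^*$ be the robot state and the load force along $X_1^*$. Assume that:

- the mean power $\bar P=\int_0^1\dot q^{*\top}F^*\,dt$ is positive;
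- $x^*$ is exponentially stable for the robot alone, in mode 1 with $u=0$ and the prescribed force $\tau_{ext}=-F^*(t)$.

Then there is $\varepsilon>0$ with the following property. Suppose that a deterministic supervisor with $\|u\|\le\varepsilon$ stays in mode 1 forever with this load, exact readings, and $X(0)=X_1^*(0)$. For every $\delta>0$, there are a conservative environment with one degree of freedom and a nonempty open set of initial states from which, under suitable sensor errors of size at most $\delta$, the stored energy grows linearly in time.

*Proof:* Denote the run with the load by $\tilde x$, $\tilde u$, $\tilde F$. By (R1), $\tilde x$ and $\tilde F$ are uniformly close to $x^*$ and $F^*$ when $\varepsilon$ is small. The coupled state has bounded derivative, so $\tilde F$ is Lipschitz.

Near $\tilde x(t)$, the Jacobian of the robot's vector field is uniformly close to its exponentially stable Jacobian along $x^*(t)$. We may assume that $\delta$ is small. There is then $\delta'>0$ such that, under the input $\tilde u$, changes of at most $\delta'$ in the initial state and the force keep $\|x(t)-\tilde x(t)\|\le\delta$ for all time.

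By mollification, choose a bounded smooth function $f$ on $\mathbb R$ such that $\|f(t+\theta_0)-\tilde F(t)\|\le\delta'$ for all $t\ge0$ and all small $|\theta_0|$. Let $\chi(q)$ be bounded, smooth, and equal to $q$ on a large ball. For canonical coordinates $(\theta,\ell)$, define

$$
H=\beta(\ell)+\tfrac14\bar P\,\beta(\theta)+f(\theta)^\top\chi(q)+c, \tag{24}
$$

with $c$ large enough that $H\ge0$. This environment is conservative in the sense of Definition 1.

Take $\|x(0)-\tilde x(0)\|<\delta'$, a small $|\theta(0)|$, and a large $\ell(0)$. Let the sensor report $\tilde x(t)$. The supervisor then applies $\tilde u$ and stays in mode 1. As long as $\ell>1$, we have $\dot\theta=1$ and $F=f(t+\theta(0))$, so the sensor error is at most $\delta$.

For small $\varepsilon$ and $\delta$, the work in each period is at least $\bar P/2$. Since $\dot H=\dot q^\top F$, (24) gives

$$
H(t)\ge H(0)+\tfrac12\bar Pt-c,\qquad \ell(t)\ge\ell(0)+\tfrac14\bar Pt-c,
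$$

with $c$ independent of $\ell(0)$. If $\ell(0)>c+1$, the condition $\ell>1$ therefore persists forever. ∎

**Remark 4.** For the supervisor that always selects mode 1 and $u=0$, no sensor error is needed. Thus an unsupervised semi-passive controller satisfying these hypotheses supplies unbounded energy to a conservative environment. Its own state, contact force, and power flow remain close to their nominal values throughout, so bounds on those quantities do not reveal the accumulation.

## IV. Examples

This section gives two classes for which every hypothesis of Theorem 3 holds from every initial state. Assume that $M$, $M^{-1}$, and the first derivatives of $M$ are bounded. Let $q_d$ be a smooth reference of period one, and put $e=q-q_d$. Use the PD law and the PD+ law of [16]:

$$
\tau_0=-\kappa_pq-\kappa_v\dot q,\qquad 
\tau_1=M\ddot q_d+C(q,\dot q)\dot q_d-\kappa_pe-\kappa_v\dot e. \tag{25}
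$$

Choose $\kappa_p,\kappa_v>0$ with $\|C(q,\dot q)\dot q_d\|\le\frac12\kappa_v\|\dot q\|$. For $S=\mathcal T+\frac12\kappa_p\|q\|^2$ and $u=0$,

$$
\dot S\le\dot q^\top\tau_{ext}-\tfrac12\kappa_v\|\dot q\|^2+i\,c\|\dot q\|. \tag{26}
$$

Thus Assumption 1 holds.

### A. Manipulators with Weak Unknown Friction

Let $F=\gamma D(q)\dot q$, where $D$ is smooth, bounded, and positive definite, and $0<\gamma\le1$. Then $\Lambda=\gamma\operatorname{tr}(M^{-1}D)>0$, and (R2) is empty.

In both modes, for $\|u\|\le1$,

$$
\frac d{dt}\frac{p^\top q}{\sqrt{1+\|q\|^2}}\le-\frac{\kappa_p\|q\|^2}{\sqrt{1+\|q\|^2}}+c\,(1+\|\dot q\|^2).
$$

Add a small multiple of the function being differentiated to $S$. By (26), the result is proper and decreases outside a compact set. Hence all switched solutions are bounded and enter a compact set that is independent of $\gamma$.

For $\gamma=0$ and $u=0$, mode 1 obeys

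$$
M\ddot e+C\dot e+\kappa_v\dot e+\kappa_pe=0.
$$

The function $\frac12\dot e^\top M\dot e+\frac12\kappa_p\|e\|^2$ has derivative $-\kappa_v\|\dot e\|^2$, and the same identity holds for the linearization. The invariance principle for periodic systems gives global asymptotic and local exponential stability. Mode 0 is the special case $q_d=0$.

For small $\gamma$, each stable solution persists and still attracts the common compact absorbing set. Both basins are then the whole state space. With $\lambda=0$, Theorem 3 therefore applies for every sufficiently small $\gamma>0$.

### B. All Lossy Linear Loads with Proper Impedance

Let $M$ be constant. Let the load have a proper rational positive-real impedance $Z(s)$ that is not lossless, and put $Z_\infty=Z(\infty)$. A minimal realization of $s(Z(s)-Z_\infty)$ gives

$$
\dot z=A_ez+B_eq,\qquad F=Z_\infty\dot q+C_ez+D_eq.
$$

Condition (R2) follows from minimality.

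The damping rate is $\Lambda=\operatorname{tr}(M^{-1}Z_\infty)-\operatorname{tr}A_e$, and positive realness makes both contributions nonnegative. If both vanished, $Z_\infty$ would be skew-symmetric and all poles of $Z$ would lie on the imaginary axis. Then $Z$ would be lossless. Hence $\Lambda>0$.

The two modes share one linear system and differ only by a periodic input. Its transfer matrix from $u$ to $q$ is

$$
\frac1s\Big(Ms+\kappa_vI+\frac{\kappa_p}sI+Z(s)\Big)^{-1}.
$$

For $\operatorname{Re}s>0$, the matrix in parentheses has Hermitian part at least $\kappa_vI$, so its inverse is bounded. At the origin, $\kappa_pI+\lim_{s\to0}sZ(s)$ is positive definite. There are thus no poles in the closed right half-plane.

The coupled realization is minimal by Step 1 of Lemma 3, so its state matrix is Hurwitz. Condition (R1) holds globally, and all switched solutions are bounded. One supervisor with $\lambda=0$ therefore almost surely recovers the nominal motion with every such load, of any order. It also retains the guarantee of Theorem 2 for all nonlinear conservative environments.

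## V. Discussion and Limitation

The results are consistent with the converse theorems [6]–[8], which concern all passive environments. Proposition 1 shows that an environment with enough damping can also store energy without being detected. Theorems 2 and 3 show that this obstruction disappears below the chosen damping threshold, once events of probability zero are disregarded.

The SPVFC of [5] can serve as the task mode when the inertia and its inverse are bounded, the velocity field is periodic and smoothly saturated, and the fractional-power term is smoothed or omitted. Take $\xi$ to be the flywheel velocity, and take $S$ to be the augmented kinetic energy plus $\sqrt{1+\|q\|^2}$. Assumption 1 then holds with $\tau_0=-q/\sqrt{1+\|q\|^2}-\dot q$ and $g_0=-\xi$, so Theorem 2 applies. The stability hypotheses of Theorem 3 must still be checked for the load in question.

Several limitations remain.

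- The energy bound is random and depends on the environment, unlike the bound given by passivity.
- The enumeration of tests establishes existence. No efficient implementation or bound on the recovery time is given.
- The load-independent supervisor needs exact state measurements. The version that tolerates sensor errors is designed for a given load.
- The robot's divergence $\sigma_i$ must be known. Unmodeled joint friction is counted as damping of the environment.
- Nonperiodic tasks, nonsmooth friction, impacts, and contact forces that depend on acceleration are not covered.

## VI. Conclusion

Bounded energy in conservative environments does not require a robot to give up persistent work. Under the stated assumptions, a vanishing random dither lets one supervisor detect damping in an unknown load and recover the nominal periodic task. With every conservative environment of polynomial volume growth, and for almost every initial state, the same supervisor almost surely settles on the passive controller. The damping threshold is sharp. Under sensor errors and small probing, randomization is necessary for a power-consuming task whenever the robot is stable without help from its load.
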